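# Acquihires in the Long Run: Permanent Talent Hoarding and Buyout Fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a firm that hoards a startup's team ever lets it go. We study an infinite-horizon version of the acquihire model of Benkert, Letina, and Liu. The match qualities of two rivals follow independent, privately observed Markov chains, the current employer moves first in each period, and a high-match hire does not lower joint profits. The firms may talk and make voluntary side payments. Above an explicit threshold on the frequency of high matches, the first acquirer keeps the team forever in every Nash equilibrium. Below it, a fully efficient equilibrium exists, provided that permanent hoarding is a credible threat. The threshold falls with patience. Its limit lies below the static threshold, and below one even when hiring does not hurt the rival. A suitable enforceable buyout fee restores efficiency, whereas fees below an explicit level leave hoarding untouched.

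## 1 Introduction

Competition authorities have begun to examine acquisitions whose object is a startup's people rather than its product. Benkert, Letina, and Liu (2025, henceforth BLL) give them a reason to do so. A firm with little use for a team may buy it anyway, because a rival might have great use for it. BLL call this *talent hoarding*. They also argue that it is harder to undo than the hoarding of technology, since an employer does not own its employees and cannot sell them on.

One might nevertheless expect time to solve the problem. A hoarder loses money in every period, and the needs of firms change. Two rivals that each want the team from time to time would both gain from letting it move between them. If they are patient and can talk and exchange money, the theory of repeated games suggests that they should manage to do so. Is hoarded talent, then, eventually released?

To answer this question, we extend the two-period model that BLL use to study layoffs to an infinite horizon, and we let matches improve as well as deteriorate. Each firm's match is high a fraction $\lambda$ of the time, independently of its rival's. As in BLL, the employer decides whether to retain the team before the rival can hire it. The firms may send messages and make side payments, but no court enforces their promises. We assume that a high-match hire does not lower joint profits.

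We obtain three main results. First, the answer is all or nothing. There is a threshold $\lambda^*$ above which the first acquirer employs the team forever in *every* Nash equilibrium. At or below $\lambda^*$, there is an equilibrium with no hoarding at all, provided that permanent hoarding is a credible punishment. Under this proviso, therefore, firms that cannot achieve full efficiency cannot achieve even a single release. The threshold is exact at each discount factor and each degree of persistence.

Second, patience makes matters worse. The threshold $\lambda^*$ falls as the discount factor rises, and it converges to a limit $\lambda_\infty$. If $\lambda\le\lambda_\infty$, an efficient equilibrium exists at every discount factor, with no proviso. If $\lambda>\lambda_\infty$, sufficiently patient firms never release the team. The limit satisfies $\lambda_\infty\le\lambda_A/(1+\lambda_A)$, where $\lambda_A$ is BLL's threshold. Hoarding can thus be unavoidable in the long run in markets where it does not arise in the static model.

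Third, we measure how much of a property right is needed to free the team. Suppose that a firm which takes over the team must pay its rival a buyout fee, enforced by the courts. Fees below an explicit level $F^*$ change nothing. For patient firms with $\lambda>\lambda_\infty$, the fee $F^*$ itself restores efficiency. A second explicit fee does so for all parameters and without side payments. In this environment, a charge on moving is what makes workers move.

**Related literature.** The closest paper is BLL. They solve a one-period game and a two-period game in which matches can only deteriorate, and they find conditions under which hoarding raises layoffs. They do not consider longer horizons or relational agreements between the firms. Bar-Isaac, Johnson, and Nocke (2025) study a different motive for acquihires, namely monopsony power. Retaining workers because they would be hard to replace is the classical motive for labor hoarding (Oi, 1962), and it operates here alongside preemption. Thomas (2021) studies preemptive occupation of a shared option in an experimentation game.

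Our impossibility result starts from a familiar observation: cooperation fails if the payoffs that the players can secure add up to more than is available. Powell (2004) formulates this condition for stochastic games with complete information, and Wiseman (2017) obtains an anti-folk theorem for oligopoly with irreversible exit. With private information, this accounting does not give the exact threshold, because the rival might signal that it has no use for the team. We close the gap using a deviation to a simulated type, a device also used by Renault, Solan, and Vieille (2013). We then show that the resulting bound is attained.

The efficiency results of Escobar and Toikka (2013) and Athey and Segal (2013) for patient players with Markov types do not apply here, since the employer can freeze the state of the game. Our use of voluntary payments follows Levin (2003) and Goldlücke and Kranz (2018), but types here are both private and persistent. Finally, buyout payments extract rents and impede entry or mobility in Aghion and Bolton (1987) and Shi (2023). We identify a setting in which mobility requires them.

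## 2 Model

Two firms interact in periods $t=0,1,\dots$ and share a discount factor $\delta\in(0,1)$. There is one entrepreneur, whom we call the team. She earns $\pi_E$ in any period in which she runs her own startup, and she works for that amount for whichever firm hires her. Firm $i$'s match in period $t$ is $\theta_{it}\in\{0,1\}$, where $1$ means high.

We measure per-period profits relative to the status quo. In BLL's notation, let

$$g=\bar\Pi_F^H-\Pi_F-\pi_E,\quad c=\Pi_F+\pi_E-\bar\Pi_F^L,\quad h=\Pi_F-\underline\Pi_F^H,\quad \ell=\Pi_F-\underline\Pi_F^L.$$

A high-match employer earns $g$ and its rival earns $-h$. A low-match employer earns $-c$ and its rival earns $-\ell$. If neither firm hires, both earn zero. BLL's hoarding threshold is $\lambda_A=c/h$.

**Assumption 1.** $g>0$, $c>0$, and $g\ge h\ge\ell\ge0$.

The inequality $g\ge h$ is additional to BLL's assumptions, and we return to it in Section 5. It implies that joint profits are maximized when the team works for a high-match firm if there is one, and for neither firm otherwise. We call this allocation *efficient*.

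The two firms' matches are independent Markov chains. A match that is high with probability $p$ today is high tomorrow with probability

$$\varphi(p)=\rho p+(1-\rho)\lambda,$$

where $\lambda\in(0,1)$ and $\rho\in[0,1)$. We write $a=\varphi(0)$ and $b=\varphi(1)$. Unless stated otherwise, each initial match is high with probability $\lambda$.

The timing is as follows. In each period one firm is the *lead* and the other is the *follower*. Each privately observes its current match. The lead then hires the team or passes, and we call a pass by the lead a *release*. After a release, the follower hires or passes. A firm that hires is the lead in the next period, and if both pass the lead is unchanged. Firm 1 is the lead in period 0.

Before the lead's decision and after each decision, the firms may in turn send each other a message and a nonnegative side payment. Payments are capped at some amount larger than any that we prescribe. All actions are public. A firm does not observe the rival's match, either directly or through its own profits.

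Each firm's actions depend only on its own matches and on the public history. Hence the two match histories are independent conditional on the public history, a fact we use repeatedly.

Three values govern the analysis. Let $u(p)=pg-(1-p)c$ and $e(p)=ph+(1-p)\ell$, and define

$$K(p)=\sum_{t\ge0}\delta^tu(\varphi^t(p)),\qquad X(p)=-\sum_{t\ge0}\delta^te(\varphi^t(p)),$$

$$J(p,q)=(g-h)\sum_{t\ge0}\delta^t\left[1-(1-\varphi^t(p))(1-\varphi^t(q))\right].$$

Here $K(p)$ is the value of keeping the team forever for a firm that is currently high with probability $p$, and $X(p)$ is the payoff of its excluded rival. The value $J(p,q)$ is the joint payoff from the efficient allocation. We set

$$D(p,q)=J(p,q)-K(p)-K(q)=\sum_{t\ge0}\delta^td(\varphi^t(p),\varphi^t(q)),$$

$$d(p,q)=2c-(c+h)(p+q)-(g-h)pq.$$

All these functions are affine in each argument. Moreover, $K$ is increasing, $X$ is nonincreasing, $J$ is nondecreasing, and $D$ is symmetric and decreasing. We will use the identities

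$$\begin{gathered}K(\theta)=u(\theta)+\delta K(\varphi(\theta)),\qquad J(1,q)=g-h+\delta J(b,\varphi(q)),\\ J(0,0)=\delta J(a,a),\qquad D(0,0)=2c+\delta D(a,a).\end{gathered}\tag{1}$$

Some of our existence results need a further assumption.

**Assumption 2.** $K(0)\ge\delta X(a)$.

It says that a low-match firm would rather keep the team forever than be excluded from tomorrow on by a rival that is low today. It holds for all $\lambda$ and $\rho$ if $\delta\ell\ge c$, because $K(0)-\delta X(a)\ge-c+\delta(\ell-c)/(1-\delta)$.

Under Assumption 2, the *hoarding profile*, in which both firms always hire and never pay, is sequentially rational for any beliefs. Hiring yields at least $K(0)$. Passing yields at most $X(0)=-\ell+\delta X(a)$ to the lead and at most $\delta X(a)$ to the follower.

**Example.** Take BLL's Cournot duopoly with demand slope 5, an intercept exceeding marginal cost by 7, cost reductions of 2 and 1, and $\pi_E=0.9$. These values reproduce their Figure 1. Then $(g,c,h,\ell)=(31.5,\,8.5,\,24,\,13)/45$ and $\lambda_A\approx0.354$. Assumption 1 holds, and Assumption 2 holds whenever $\delta\ge0.66$. $\square$

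## 3 Permanent Hoarding

The outcome turns on the pair of inequalities

$$D(0,\lambda)\ge0\quad\text{and}\quad D(0,0)\ge c.\tag{2}$$

Writing $p_t=\varphi^t(0)=\lambda(1-\rho^t)$, we have

$$D(0,\lambda)=\sum_{t\ge0}\delta^td(p_t,\lambda),\qquad D(0,0)-c=c+\sum_{t\ge1}\delta^td(p_t,p_t).\tag{3}$$

Each series is a polynomial in $\lambda$ of degree at most two, positive at $0$ and decreasing on $[0,1]$. Hence (2) holds if and only if $\lambda\le\lambda^*$, where $\lambda^*=\lambda^*(\delta,\rho)$ is the smaller of their positive roots, capped at one. For instance, the first inequality reads

$$(c+h)(1+\sigma)\lambda+(g-h)\sigma\lambda^2\le2c,\qquad\text{where }\sigma=\frac{\delta(1-\rho)}{1-\delta\rho}.$$

**Proposition 1 (Permanent hoarding).** *Under Assumption 1, if $\lambda>\lambda^*$, then in every Nash equilibrium firm 1 employs the team in every period with probability one.*

PROOF: Fix a Nash equilibrium. We use two facts. First, a firm that can hire now secures at least $K(\theta)$ in expectation, where $\theta$ is its match, by hiring from now on and making no further payments. We call this *keeping*. Second, the firms' joint payoff in any period is at most $(g-h)\max\{\theta_{1t},\theta_{2t}\}$. Their expected joint continuation payoff is therefore at most $J$, evaluated at the current matches.

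*Step 1. Suppose that $\bar q\le\lambda$ and $D(0,\bar q)<0$. If, at the start of some period $t$, the public belief that the follower is high is at least $\bar q$, then almost surely no release occurs from $t$ on.*

Let $A$ be the event that firm $i$ is the lead at $t$ and the belief $q_t$ about the follower $j$ is at least $\bar q$. Let $\tau$ be the period of the first release from $t$ on. Suppose that $B=A\cap\{\tau<\infty\}$ has positive probability, and define

$$E^*[Z]=\frac{E[\delta^\tau\mathbf 1_BZ]}{E[\delta^\tau\mathbf 1_B]},\qquad q^*=E^*[\theta_{j\tau}].$$

Let $V_i$ and $V_j$ be the payoffs that accrue after the release, including the profits of period $\tau$, discounted to $\tau$.

Firm $i$ could keep instead of releasing, and firm $j$ could keep as soon as the release occurs. Neither deviation affects earlier payoffs, so

$$E^*[V_i]\ge E^*[K(\theta_{i\tau})],\qquad E^*[V_j]\ge K(q^*).\tag{4}$$

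Firm $j$ has another deviation. On $A$, at the start of period $t$, it draws a fictitious match history from the distribution of its true history conditional on the public history. It extends this history with an independent copy of the Markov chain. It plays its equilibrium strategy as if the fictitious history were true until a release occurs, and then it keeps.

By conditional independence, this deviation leaves unchanged the joint distribution of $i$'s matches and the public history up to the release. Firm $j$ does not employ the team between $t$ and the release, so its payoff over that interval depends only on those variables and is unchanged in expectation. Given the public history at $t$, its true match is now independent of $\tau$. That match is high in period $n\ge t$ with probability $\varphi^{n-t}(q_t)\ge\bar q$. Hence $E^*[V_j]\ge K(\bar q)$.

Put $\hat q=\max\{q^*,\bar q\}$. The function $J(p,q)-K(p)=D(p,q)+K(q)$ is decreasing in $p$, nondecreasing in $q$, and affine in $q$. The bounds above therefore give

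$$K(\hat q)\le E^*[V_j]\le E^*[J(\theta_{i\tau},\theta_{j\tau})-K(\theta_{i\tau})]\le J(0,q^*)-K(0)\le J(0,\hat q)-K(0).$$

Thus $D(0,\hat q)\ge0$, which contradicts $\hat q\ge\bar q$ and $D(0,\bar q)<0$.

*Step 2. If $D(0,0)<c$, then almost surely no release ever occurs.*

Suppose that, with positive probability, firm $i$ leads in period $t$ and both firms pass. Condition on this event and drop the time subscripts. The follower $j$ could have kept instead of passing. The lead can stop paying and keep from the next period on, which yields at least $\delta K(\varphi(\theta_i))$. Their joint continuation payoff is at most $\delta J(\varphi(\theta_i),\varphi(\theta_j))$ in expectation. By (1),

$$0\le E[\delta D(\varphi(\theta_i),\varphi(\theta_j))-u(\theta_j)]\le\delta D(a,a)+c=D(0,0)-c,$$

a contradiction. So every release is almost surely followed by a hire.

Now condition on a release by firm $i$ in period $t$, supposing that it has positive probability. Each firm could keep, and the joint profit in period $t$ is $u(\theta_j)-e(\theta_j)$. Therefore

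$$0\le E[\delta D(\varphi(\theta_i),\varphi(\theta_j))-u(\theta_i)-e(\theta_j)]\le D(0,0)-c,$$

again a contradiction.

If $\lambda>\lambda^*$, then either Step 2 applies or Step 1 applies with $t=0$ and $\bar q=\lambda$. ∎

The proposition is not vacuous. Since $J(p,q)\ge K(q)+X(q)$, a failure of either inequality in (2) implies $K(0)\ge X(\lambda)$, so the hoarding profile is then a Nash equilibrium.

The intuition is that a release creates two claims to permanent possession. The employer gives one up, and the rival acquires one. Both must be honored out of the joint profit, and side payments cannot relax this requirement. A rival that has paid in advance can still keep the team, and a rival that is meant to pay afterwards can refuse. Nor can the rival persuade the employer that its match is low, since it could send the same signals whatever its match.

Our next result shows that there is no other obstacle.

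**Proposition 2 (Efficient turnover).** *Under Assumptions 1 and 2, if $\lambda\le\lambda^*$, then there is a perfect Bayesian equilibrium (PBE) with the efficient allocation in every period.*

PROOF: Let the public state $(p,q)$ record the beliefs, at the start of a period, that the lead and the follower are high. The strategies are as follows.

- Each firm hires if and only if its match is high.
- After a release, and before the follower decides, the lead pays the follower $R(q)=D(0,q)$.
- If the follower passes too, it then pays the lead $P=D(0,0)-c$.
- Any shortfall in these payments triggers the hoarding profile. Other payments and all messages are ignored.

Payments and messages do not affect beliefs. The initial state is $(\lambda,\lambda)$. The next state is $(b,\varphi(q))$ if the lead hires, $(b,a)$ with the roles exchanged if the follower hires, and $(a,a)$ if neither does. Thus $q\le\lambda$ always, and both payments are nonnegative by (2). Play after a shortfall is sequentially rational by Assumption 2. It remains to rule out one-shot deviations before any shortfall.

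Let $k=K(1)-K(0)>0$, and let $s$ solve $s(p)=p\delta\rho\,s(b)+(1-p)k$. Setting $p=b$ shows that $0\le s(b)\le k$, so $0\le s(p)\le k$ for all $p$. We claim that a firm with match $\theta$ has value $K(\theta)$ whenever it is about to decide on hiring, as lead or as follower. We also claim that the follower's value at the start of a period is

$$W(\theta;p,q)=J(p,q)-K(p)+s(p)(\theta-q).$$

The recursion for the values has a unique bounded solution, so it suffices to check that these functions satisfy it.

At the start of a period, the follower's recursion is

$$W(\theta;p,q)=p\,[-h+\delta W(\varphi(\theta);b,\varphi(q))]+(1-p)\,[R(q)+K(\theta)].\tag{5}$$

By (1), the first bracket equals $J(1,q)-K(1)+\delta\rho\,s(b)(\theta-q)$. The second equals $J(0,q)-K(0)+k(\theta-q)$. So (5) holds.

At either hiring decision, hiring yields $u(\theta)+\delta K(\varphi(\theta))=K(0)+k\theta$. For the follower, passing yields

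$$-P+\delta W(\varphi(\theta);a,a)=K(0)+\delta\rho\,s(a)\,\theta.\tag{6}$$

For the lead, passing yields

$$-R(q)+q\,[-h+\delta W(\varphi(\theta);b,a)]+(1-q)\,[P+\delta K(\varphi(\theta))].$$

The first bracket equals $K(0)+D(0,1)+\delta\rho\,s(b)\theta$, and the second equals $K(0)+D(0,0)+\delta\rho k\theta$. Since $R(q)=qD(0,1)+(1-q)D(0,0)$, the total is

$$K(0)+\delta\rho\,[q\,s(b)+(1-q)k]\,\theta.\tag{7}$$

In both (6) and (7), the coefficient on $\theta$ lies in $[0,k)$. A high-match firm therefore strictly prefers to hire, and a low-match firm is indifferent. This verifies the claimed values and the optimality of the hiring decisions.

Finally, consider a firm that has just passed, whatever its match. By (6) and (7), making the prescribed payment gives it at least $K(0)$. A shortfall gives the lead at most $X(q)\le\delta X(a)$ and the follower at most $\delta X(a)$. By Assumption 2, neither gains. Any other payment is a pure loss. ∎

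The construction holds a firm that takes over the team to exactly what it would earn by never letting go. All the remaining surplus goes to the firm that released the team, which is paid when the new employer releases it in turn. Together, Propositions 1 and 2 show that, under Assumptions 1 and 2, the best equilibrium jumps at $\lambda^*$ from full efficiency to no mobility at all.

Proposition 1 starts from a stationary belief about the follower. A follower that is known to be low may be trusted with the team for a while, and one might hope that turnover then sustains itself, since every pass reveals a low match. The next result, proved in the appendix, rules this out.

**Proposition 3 (Hoarding is absorbing).** *Let Assumption 1 hold and $\lambda>\lambda^*$, and let the initial matches be independent with arbitrary distributions. There are an integer $T$ and a number $\eta>0$ such that, in every Nash equilibrium and for every $n$, the probability of a release in period $nT$ or later is at most $(1-\eta)^n$. In particular, with probability one, some firm eventually employs the team forever.*

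The reason is that information about the follower grows stale. Sooner or later the belief about it drifts back toward $\lambda$. The employer then stops releasing the team, and the follower never again gets to show that it does not want it.

## 4 The Role of Patience

Let $\lambda_\infty$ be the root of $d(\lambda,\lambda)=0$ in $(0,1)$:

$$\lambda_\infty=\frac{2c}{c+h+\sqrt{(c+h)^2+2c(g-h)}}.$$

Thus $\lambda>\lambda_\infty$ if and only if $2u(\lambda)>(g-h)\lambda(2-\lambda)$. In words, permanent possession is worth more than half of the joint profit from efficient turnover. The following result is proved in the appendix.

**Proposition 4 (Effect of patience).** *Let Assumption 1 hold.*

*(i) The threshold $\lambda^*$ is nonincreasing in $\delta$ and nondecreasing in $\rho$. For each $\rho$, it converges to $\lambda_\infty$ as $\delta\to1$.*

*(ii) If $\lambda\le\lambda_\infty$, an efficient PBE exists for every $\delta$ and $\rho$, whether or not Assumption 2 holds.*

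*(iii) If $\lambda>\lambda_\infty$, then for each $\rho$ and all $\delta$ close enough to one, firm 1 employs the team forever in every Nash equilibrium.*

A release is attractive because the employer's match is low *now*. Patient firms care little about the present, and persistent matches make the present last longer. This explains both comparative statics.

The formula gives $\lambda_\infty\le c/(c+h)$, which equals $\lambda_A/(1+\lambda_A)$ when $h>0$. The long-run threshold is therefore strictly below the static one. It is below one even if $h=\ell=0$, which is BLL's benchmark without a motive to hoard. In that case, patient firms hoard whenever $g\lambda^2>2c(1-\lambda)$, simply because a released team may be unavailable when it is needed again.

In our example, $\lambda^*\approx0.280$ at $\delta=0.9$ and $\rho=0.5$, and $\lambda_\infty\approx0.254$, compared with $\lambda_A\approx0.354$. Under permanent hoarding, expected consumer surplus in each period is $\lambda CS_H+(1-\lambda)CS_L$ in BLL's notation. This falls short of the surplus under a ban on acquihires when $\lambda$ is below their cutoff $\lambda_{CS}$. In the right panel of their Figure 1, acquihires harm consumers for $\lambda$ between $0.354$ and $0.516$. With sufficiently patient firms, they do so in every equilibrium for any $\lambda$ between $\lambda_\infty$ and $\lambda_{CS}$, that is, from about $0.254$ onward.

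## 5 Robustness and Limits

**Observable Matches.** Suppose that matches are public. Efficiency requires a release when the lead is low and the follower is high. Applying the two keeping deviations to this event gives $D(0,1)\ge0$, which is strictly stronger than $D(0,\lambda)\ge0$. Hence, if $D(0,1)<0$ while the hypotheses of Proposition 2 hold, an efficient equilibrium exists with private matches but not with public ones. Privacy lets the employer average the loss from releasing to a high-match rival against the gain from releasing to a low-match one.

**Correlated Shocks.** Proposition 4(iii) extends to positively correlated matches. Let the matches be functions of the state of an irreducible finite Markov chain, which may include public downturns. Suppose that, in the stationary distribution, each firm is high with probability $\lambda$ and both are high with probability at least $\lambda^2$. Define $D$ at each state as the expected discounted sum of $d(\theta_{1t},\theta_{2t})$. As $\delta\to1$, $(1-\delta)D$ converges at every state to the stationary mean of $d$, which is at most $d(\lambda,\lambda)$. If $\lambda>\lambda_\infty$ and $\delta$ is close to one, $D$ is therefore negative at every state, and the two keeping deviations rule out any release.

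**Strong Rivalry.** If $g<h$, joint profits are maximized when nobody hires. The proofs of Propositions 1 and 3 remain valid with $J=0$, that is, with $h$ replaced by $g$ in $d$. Patient firms then hoard permanently whenever $\lambda>c/(c+g)$. We make no claim of sharpness in this case.

**What Remains Open.** Under Assumption 1, our results determine whether an efficient equilibrium exists except when $\lambda_\infty<\lambda\le\lambda^*$ and Assumption 2 fails. That region is empty if $\delta\ell\ge c$. Our analysis also relies on BLL's protocol, under which the team is passive and the rival cannot bid for it while it is employed. We do not treat poaching or markets with more than two firms.

## 6 Buyout Fees

The owner of a technology can license it for a period and still own it afterwards. An employer that releases a team retains nothing. We now give it a limited property right: a follower that hires must pay the lead a fee $F\ge0$, and courts enforce this payment. One may think of a team that has signed with firm 1 at the outset and is bound to its latest employer by a non-compete clause with a buyout price. Define

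$$F^*=\max\{-D(0,\lambda),\;c-D(0,0)\},\qquad F^E=\sum_{t\ge0}\delta^tf(\varphi^t(0),\varphi^t(1)),$$

where $f(p,q)=h(p+q-pq)+gpq$. Note that $F^*>0$ if and only if $\lambda>\lambda^*$.

**Proposition 5 (Effect of buyout fees).** *Let Assumption 1 hold.*

*(i) If $F<F^*$, firm 1 employs the team forever in every Nash equilibrium.*

*(ii) If $F^*\le F\le K(0)-\delta X(a)$, an efficient PBE exists.*

*(iii) If $\lambda>\lambda_\infty$ and $\delta$ is close enough to one, $F^*$ is the smallest fee for which an efficient PBE exists. Moreover, $(1-\delta)F^*\to-d(\lambda,\lambda)>0$ as $\delta\to1$.*

*(iv) If $F=F^E$, an efficient PBE without side payments exists for all $\lambda$, $\delta$, and $\rho$.*

The proof is in the appendix. A fee lowers what the rival can secure by taking the team, and so it makes room for the two competing claims. Voluntary payments of any size cannot do this. By part (iii), the fee that patient firms need is proportional to the present value of a permanent flow, so a fee equal to a fixed number of periods' wages is eventually useless. Part (iv) shows that the fee $F^E$, which equals the value of being the lead when the two matches differ, makes a relational agreement unnecessary.

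## 7 Conclusion

We have asked whether hoarded talent is eventually released. When the current employer moves first and high matches are frequent enough, it is not, and neither communication nor voluntary payments help. When high matches are less frequent and permanent hoarding is a credible threat, hoarding can be avoided entirely. Patience enlarges the first region at the expense of the second.

These findings give formal content to BLL's argument that the absence of property rights makes the hoarding of people especially hard to undo. They also qualify two inferences that a regulator might draw. A long tenure without layoffs need not indicate a good match, since it is exactly what permanent hoarding produces. And where rivals cannot bid for employed teams, removing buyout clauses can reduce mobility, because an employer that is not compensated for a release may never make one.

## A Proofs

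### A.1 Proof of Proposition 3

Neither step in the proof of Proposition 1 uses the initial distributions, apart from their independence. If $D(0,0)<c$, Step 2 gives the result. Otherwise $D(0,\lambda)<0$, and we can fix $\bar q\in(0,\lambda)$ with $D(0,\bar q)<0$. Choose $T\geq 1$ and $\varepsilon\in(0,1)$ such that

$$\rho^T\lambda+\frac{8\varepsilon}{1-\rho}\le\lambda-\bar q.$$

Each period contains at most eight moves: two hiring decisions and three rounds of two payments with messages. By conditional independence, a move changes only the public belief about the mover. That belief is a martingale with values in $[0,1]$.

Let $z$ be the belief before a move, and let $\pi$ be the conditional probability that the belief afterwards is at least $z-\varepsilon$. If $z<\varepsilon$, then $\pi=1$. Otherwise $z\le\pi+(1-\pi)(z-\varepsilon)$, which gives $\pi\ge\varepsilon$.

Hence, conditional on the public history at the start of any period $t$, there is a probability of at least $\eta=\varepsilon^{8T}$ that no move in the next $T$ periods lowers a belief by more than $\varepsilon$. On this event, the start-of-period belief $z_n$ about either firm satisfies

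$$\lambda-z_{n+1}\le\rho(\lambda-z_n)+8\varepsilon\qquad\text{for }t\le n<t+T.$$

So both beliefs are at least $\bar q$ at the start of period $t+T$. By Step 1, no release occurs from then on. Applying this to $t=0,T,2T,\dots$ proves the bound. ∎

### A.2 Simple Strategies

The remaining proofs use the *simple profile*, in which each firm hires if and only if it is high, makes no side payments, and ignores all payments and messages. Beliefs are updated from hiring decisions only. The profile is efficient. The follower's most recent hiring decision, if any, was a pass, so the lead always believes it to be high with probability $q\le\lambda$. After a release, the follower believes the lead to be low.

Fix a fee $F\ge0$. For a firm with match $\theta$ whose rival has match $\theta'$, let $\Delta(\theta,\theta')$ be its payoff under this profile as lead minus its payoff as follower. Let $\hat\Delta(\theta,\theta')$ be $\delta$ times the expectation of next period's $\Delta$. Then $\Delta$ is the unique solution of

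$$\Delta(0,0)=\hat\Delta(0,0),\qquad\Delta(0,1)=\Delta(1,0)=F,\qquad\Delta(1,1)=g+h+\hat\Delta(1,1).\tag{8}$$

The gain from hiring rather than passing, with the simple profile played afterwards, is

$$\begin{aligned}&u(\theta)+q\,[h-F+\hat\Delta(\theta,1)]&&\text{for the lead,}\\&u(\theta)-F+\hat\Delta(\theta,0)&&\text{for the follower.}\end{aligned}\tag{9}$$

The profile is a PBE if both expressions are nonnegative for $\theta=1$ and nonpositive for $\theta=0$, for all $q\le\lambda$.

### A.3 Proof of Proposition 4

*Parts (i) and (iii).* Since $p_t$ is nonincreasing in $\rho$, both series in (3) are nondecreasing in $\rho$, and so is $\lambda^*$.

Since $p_t$ is nondecreasing in $t$, the coefficients of each series change sign at most once, from nonnegative to negative. If there is a negative coefficient, let $t_0$ be the index of the first one. The series divided by $\delta^{t_0}$ is then nonincreasing in $\delta$. So a series that is nonnegative at $\delta$ is nonnegative at every smaller discount factor, and $\lambda^*$ is nonincreasing in $\delta$.

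Each series multiplied by $1-\delta$ converges to $d(\lambda,\lambda)$, which is positive for $\lambda<\lambda_\infty$ and negative for $\lambda>\lambda_\infty$. Thus $\lambda^*$ decreases to $\lambda_\infty$. Part (iii) follows from Proposition 1.

*Part (ii).* We have $\lambda\le\lambda_\infty\le\lambda^*$, so Proposition 2 applies if Assumption 2 holds. Suppose that it fails. We show that the simple profile with $F=0$ is then a PBE.

By (8), $(x,y)=(\Delta(1,1),\Delta(0,0))/(g+h)$ solves

$$x=1+\delta[b^2x+(1-b)^2y],\qquad y=\delta[a^2x+(1-a)^2y].\tag{10}$$

The right-hand side is a monotone contraction. The solution is therefore nonnegative, and it lies below any pair that satisfies (10) with "$\ge$" in place of "$=$". Nonnegativity and (9) show that high-match firms hire.

Consider a low-match follower. The pair $\bar x=1/(1-\delta b)$, $\bar y=\delta a\bar x$ satisfies both inequalities, the first because $(1-b)\delta a\le b$ and the second because $a+\delta(1-a)^2\le1$. Hence

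$$\hat\Delta(0,0)=(g+h)y\le(g+h)\frac{\delta a}{1-\delta b}.$$

The failure of Assumption 2 gives

$$0>K(0)-\delta X(a)\ge\sum_{t\ge0}\delta^t[(g+h)p_t-c(1-p_t)]=\frac{(g+h)\lambda\sigma-c(1-\lambda\sigma)}{1-\delta}.$$

Since $\lambda\sigma/(1-\lambda\sigma)=\delta a/(1-\delta b)$, we obtain $\hat\Delta(0,0)<c$. By (9), the follower passes.

Consider a low-match lead. Let $N=2(1-b)(1-a+b)$. The nonnegative pair $\bar x=(2-a)/N$, $\bar y=a/N$ solves (10) for $\delta=1$, so it bounds the solution for every $\delta<1$. Therefore

$$\frac{\hat\Delta(0,1)}{g+h}\le ab\,\bar x+(1-a)(1-b)\,\bar y=\frac{a}{2(1-b)}=\frac{\lambda}{2(1-\lambda)}.$$

By (9), the lead's gain from hiring is at most

$$-c+\lambda h+\frac{(g+h)\lambda^2}{2(1-\lambda)}=-\frac{d(\lambda,\lambda)}{2(1-\lambda)}\le0.\qquad∎$$

### A.4 Proof of Proposition 5

*Part (i).* The fee is a transfer, so the bound on joint payoffs is unchanged. Keeping still secures $K(\theta)$ for the lead, and it secures $K(\theta)-F$ for the follower. In the proof of Proposition 1, a release thus implies $D(0,\hat q)+F\ge0$ in Step 1, and each of the two inequalities in Step 2 becomes $D(0,0)-c+F\ge0$. If $F<F^*$, either Step 2 or Step 1 with $t=0$ and $\bar q=\lambda$ yields a contradiction.

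*Part (ii).* The hoarding profile remains sequentially rational. For the follower, hiring yields at least $K(0)-F\ge\delta X(a)$. For the lead, passing yields at most $F+X(0)\le K(0)$.

Use the strategies of Proposition 2 with $R(q)=D(0,q)+F$ and $P=D(0,0)-c+F$. These payments are nonnegative because $F\ge F^*$. The follower's value at its hiring decision becomes $K(\theta)-F$, and the other values are unchanged. Indeed, $F$ cancels from the second bracket in (5). It lowers both (6) and the follower's payoff from hiring by $F$. It also cancels from (7), since the lead pays $F$ more and then receives $F$ more whichever action the follower takes.

Making the prescribed payment gives the lead at least $K(0)\ge F+X(q)$ and the follower at least $K(0)-F\ge\delta X(a)$. So neither gains from a shortfall.

*Part (iii).* As $\delta\to1$, (3) gives

$$(1-\delta)F^*\to-d(\lambda,\lambda)=2u(\lambda)-(g-h)\lambda(2-\lambda),$$

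while $(1-\delta)[K(0)-\delta X(a)]\to u(\lambda)+e(\lambda)$. The second limit exceeds the first by $(1-\lambda)[(g-h)\lambda+c+\ell]>0$. For $\delta$ close to one, part (ii) therefore applies to $F=F^*>0$, and part (i) excludes every smaller fee.

*Part (iv).* Let $\tilde\Delta(\theta,\theta')=\sum_{t\ge0}\delta^tf(\varphi^t(\theta),\varphi^t(\theta'))$. This function is symmetric and nondecreasing in each argument, and $\tilde\Delta(0,1)=F^E$. Since $f(0,0)=0$ and $f(1,1)=g+h$, it solves (8) with $F=F^E$, so $\Delta=\tilde\Delta$. Since $f(0,1)=h$, we also have $\hat\Delta(0,1)=\hat\Delta(1,0)=F^E-h$.

By (9), the gains from hiring are as follows.

- A low-match lead gains $-c<0$.
- A high-match lead gains $(1-q)g+q[\Delta(1,1)-\Delta(0,1)]\ge0$.
- A low-match follower gains $-c-[\Delta(0,1)-\Delta(0,0)]<0$.
- A high-match follower gains $g-h\ge0$.

Hence the simple profile is a PBE. ∎
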